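\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Pooling Noisy Observations in Zero-Sum Games with Commitments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers finite zero-sum games in which: (1) a leader commits to a mixed strategy; (2) a follower observes the leader's action through several conditionally independent channels; and (3) all that is known about each channel is its gain, that is, the amount by which it would raise the equilibrium payoff on its own. The question is how large the gain of the pooled channels can be. Every game without a saddle point is shown to be of one of two kinds. In the first, two channels with zero gain can have a positive pooled gain, and the supremum of the gains obtainable by pooling such channels is found exactly. In the second, which is generic, the supremum over any number of channels whose gains sum to at most $s$ is $\kappa s+O(s^2)$. The factor $\kappa\geq1$ is given by linear programs and is unbounded already among $2\times3$ games. It is attained by two binary channels, one of which has zero gain. For $2\times2$ games, the exact interval of pooled gains is obtained for all individual gains, and gains are subadditive if and only if the leader's Nash strategy is uniform. Finally, a sharp pooling inequality is proved for the $n\times n$ guessing game.
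\end{abstract}

\section{Introduction}

In a zero-sum game (ZSG), a noisy observation of the opponent's action has a definite worth. Sun, Perlaza and Jean-Marie \cite{SPJ} computed it for $2\times2$ games in which a leader commits to a strategy and a follower sees the leader's action through a binary channel. They showed that the equilibrium payoff lies between the payoff at the Nash equilibrium (NE) and the pure $\min\max$ payoff. They also showed that, in the absence of a saddle point, every channel of positive capacity lifts the payoff above the NE payoff. This increase is called here the \emph{gain} of the channel.

Suppose now that the follower has several sources whose gains have been assessed one at a time. What can they be worth together? Each gain is measured against a different commitment, because the leader adapts to the channel that it faces. A source may therefore have a small gain only because the leader has a cheap way of evading it, and a second source may take that way away.

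\subsection{Previous Works}

Noisy observations in ZSGs go back to Wallmeier \cite{Wal}. The model of \cite{SPJ} was extended in \cite{AP} to larger action sets and to channels with densities. Both \cite{SPJ} and \cite{AP} treat a single channel.

For a decision maker with a fixed prior, it is well known that information can have increasing returns \cite{RS}, and that the worth of weak signals depends on whether the prior is a point of indifference \cite{DG}. Complementary and substitutable signals are studied in \cite{BHK,CW}. In security games, the leakage of several sensors under a given prior is bounded in \cite{MZH}. The prior in these results does not react to the channel.

Sharp rules for combining channels are known for mutual information over binary-input symmetric channels \cite{SSZ}, for differential privacy \cite{KOV}, and for total variation \cite{CCPT,GI}. The method of \cite{KOV}, which replaces each channel by one that is extremal in the order of Blackwell \cite{Bla}, is borrowed below for $2\times2$ games. However, the channels with a given gain have a continuum of maximal elements, so a joint optimization over them is still needed. In matching pennies, the gain is an affine function of the equal error rate, whose behavior under fusion is studied for Gaussian scores in \cite{PB}. No rule for combining equilibrium gains appears to be known.

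\subsection{Contributions}

The first two results cover all finite ZSGs without a saddle point, any number of channels, and arbitrary finite output alphabets. Theorem~\ref{T1} determines what can be obtained by pooling channels with zero gain. When nothing can, Theorem~\ref{T2} gives the sharp first-order factor by which the pooled gain may exceed the sum of the gains. The other results are non-asymptotic. Theorem~\ref{T3} solves the problem completely for the games of \cite{SPJ}, Corollary~\ref{C1} identifies those in which gains are subadditive, and Theorem~\ref{T4} treats the guessing game.

\section{Game Formulation}

Let $u=(u_{i,j})$ be a real $m\times n$ matrix. The follower chooses a row $i\in[m]=\{1,\dots,m\}$ and maximizes the payoff. The leader chooses a column $j\in[n]$ and minimizes it. The set of probability vectors on $[n]$ is denoted by $\Delta$, and the set of those supported in $C\subseteq[n]$ by $\Delta(C)$. For $q\in\R^n$, the vector $q_C$ agrees with $q$ on $C$ and vanishes elsewhere, and $q(C)=\sum_{j\in C}q_j$. The symbol $\circ$ denotes the entrywise product.

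A channel $W$ maps the input $j$ to an output $y$ in a finite set with probability $W(y|j)$. Let $W_y=(W(y|j))_{j\in[n]}$. The \emph{pool} of $W_1,\dots,W_K$ is the channel
\[
(W_1\otimes\dots\otimes W_K)(y_1,\dots,y_K|j)=\prod_{k=1}^K W_k(y_k|j).
\]
The game with channel $W$ is played as in \cite{SPJ}. The leader announces $P\in\Delta$ and draws $j$ from it. The follower then sees the output of $W$ and chooses $i$. Both players know $W$.

\subsection{Equilibrium}

At an equilibrium, the follower best responds to each output, and the commitment minimizes the resulting payoff. The equilibrium payoff is therefore
\[
V(W)=\min_{P\in\Delta}\sum_y\max_{i}\sum_j u_{i,j}P_jW(y|j).
\]
Let $v^\star$ be the NE payoff of the matrix game $u$.

\begin{definition}[Gain and Pooling Function]
The gain of $W$ is $g(W)=V(W)-v^\star$, and $W$ is \emph{worthless} if $g(W)=0$. For $s\geq0$, let
\[
F(s)=\sup\Big\{g(W_1\otimes\dots\otimes W_K):\ K\geq1,\ \sum_{k=1}^K g(W_k)\leq s\Big\}.
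\]
\end{definition}

\section{Preliminaries}

For $q\in\R^n$, let
\[
\varphi(q)=\max_i\sum_j(u_{i,j}-v^\star)q_j,\qquad L=\max_{i,j}|u_{i,j}-v^\star|.
\]
The function $\varphi$ is sublinear, $L$-Lipschitz for the $\ell_1$ norm $\|\cdot\|$, and nonnegative on $\R_+^n$. The set of NE strategies of the leader is $\Pi=\{P\in\Delta:\varphi(P)=0\}$.

Let $M_j=\max_iu_{i,j}-v^\star$ and $M=\min_jM_j$. Committing to a pure strategy shows that $0\leq g(W)\leq M$. If the game has a saddle point, then $M=0$ and all gains vanish. Hence, \emph{it is assumed throughout that $M>0$}. Equivalently, $\Pi$ contains no pure strategy.

For $C\subseteq[n]$, let
\[
\gamma(C)=\min_{P\in\Delta(C)}\varphi(P),\qquad g_C(W)=\min_{P\in\Delta(C)}\sum_y\varphi(P\circ W_y),
\]
both being $+\infty$ if $C$ is empty. Note that $g=g_{[n]}\leq g_C$. A channel is \emph{degraded} from $W$ if it is obtained by passing the output of $W$ through another channel.

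\begin{lemma}\label{L1}
The following hold.
\begin{itemize}
\item[(i)] For all $P\in\Delta$, $\varphi(P)\leq\sum_y\varphi(P\circ W_y)\leq L$. Moreover, $\gamma(C)\leq g_C(W)$, with equality if $W(\cdot|j)$ is the same for all $j\in C$.
\item[(ii)] If $W'$ is degraded from $W$, then $g(W')\leq g(W)$. For a fixed output alphabet, $g$ is continuous.
\item[(iii)] If the channel $I$ reports the cell of a partition $\mathcal C$ of $[n]$ that contains the input, then $g(W\otimes I)=\min_{C\in\mathcal C}g_C(W)$. In particular, $g(I)=\min_{C\in\mathcal C}\gamma(C)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Items (i) and (ii) follow from the sublinearity and the Lipschitz property of $\varphi$. For (iii), the objective at $P$ is $\sum_C\sum_y\varphi(P_C\circ W_y)$. This is the average, with weights $P(C)$, of the objectives defining $g_C(W)$ at the vectors $P_C/P(C)$. The weights and these vectors can be chosen independently.
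\end{IEEEproof}

\section{Main Results}

\subsection{Pools of Worthless Channels}

Two actions $j,j'$ of the leader are said to be \emph{linked} if $j=j'$, or if there is a $\lambda>0$ such that $P_j=\lambda P_{j'}>0$ for all $P\in\Pi$. This is an equivalence relation. Let $\mathcal L$ be the set of its classes.

\begin{definition}[Anchor]
A strategy $p\in\Pi$ with support $S$ is an \emph{anchor} if, for all $P\in\Pi$, the vector $P_S$ is a positive multiple of $p$.
\end{definition}

There is at most one anchor, since two anchors must have the same support and be proportional on it. If the leader has a unique NE strategy, as is the case for generic matrices \cite{BKS}, then this strategy is an anchor.

\begin{theorem}[Worthless Channels]\label{T1}
It holds that
\begin{equation}\label{EqF0}
F(0)=\min_{C\in\mathcal L}\gamma(C).
\end{equation}
This number is zero if and only if the game has an anchor. If there is no anchor, there exist two worthless channels whose pool has positive gain.
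\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{A1}.
\end{IEEEproof}

Thus, worthless channels can jointly reveal the class of the leader's action, and nothing more. When no two distinct actions are linked, $F(0)=M$, and pools of worthless channels approach the gain of a perfect observation.

\subsection{The Amplification Factor}

Assume that the game has an anchor $p$ with support $S$, and let
\begin{equation}\label{EqKappa}
\rho=\max\{\varphi(q_S):q\in\R^n_+,\ \varphi(q)\leq1\},\qquad
\mu=\min_{P\in\Pi}P(S),\qquad \kappa=\frac{\rho}{\mu}.
\end{equation}
The number $\rho$ is the largest of the values of $m$ linear programs, one per row, and $\mu$ is the value of one more.

\begin{theorem}[Sharp Amplification]\label{T2}
If the game has an anchor, then $1\leq\kappa<\infty$, and there is a constant $c$, depending only on $u$, such that the following hold for all $s\geq0$.
\begin{itemize}
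\item[(a)] $F(s)\leq\kappa s+cs^2$.
\item[(b)] There are binary-output channels $W$ and $W'$ with $g(W)\leq s$, $g(W')=0$, and $g(W\otimes W')\geq\kappa s-cs^2$.
\item[(c)] If $\Pi=\{p\}$, then for all $K\geq2$ and all $t_1,\dots,t_K\geq0$ with sum $s$, there are binary-output channels with $g(W_k)\leq t_k$ whose pool has gain at least $\kappa s-cs^2$.
\end{itemize}
In particular, $F(s)=\kappa s+O(s^2)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{A2}.
\end{IEEEproof}

Since $F\leq M$, Theorems~\ref{T1} and~\ref{T2} yield a dichotomy. Either two worthless channels have a valuable pool, or the gain of every pool is at most a fixed multiple of the sum of the gains. No intermediate behavior, such as $F(s)\asymp\sqrt s$, occurs in any finite game.

If the leader's NE strategy is unique and uses every action, then $\kappa=1$. Amplification at first order is therefore due to the actions outside $S$, which the leader uses in two ways. It can play them as decoys, so that a revealing output becomes ambiguous, and this divides the gain by up to $\rho$. It can also move probability to them at no cost, and this divides the gain by up to $1/\mu$. The channel $W'$ in (b) only reports whether the action lies in $S$. It is worthless, and yet it removes both defenses.

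\subsection{Exact Pooling Rules}

Let $m=n=2$. Since $M>0$, \cite[Lemma~1]{SPJ} shows that the NE is unique, that both players use both actions, and that $(u_{1,1}-u_{2,1})(u_{2,2}-u_{1,2})>0$. After exchanging the rows if needed, row $j$ is the best response to column $j$. Let $p$ be the NE strategy of the leader, and let
\begin{equation}\label{EqTau}
\xi_j(t)=\frac{t}{p_j(M_j-t)},\qquad \tau_j(\xi)=\frac{p_jM_j\,\xi}{1+p_j\xi}.
\end{equation}
The increasing functions $\xi_j:[0,M_j)\to[0,\infty)$ and $\tau_j$ are inverse to each other.

Two families of channels are needed. The Z-channel $Z_j(\xi)$ raises an alarm with probability $\xi/(1+\xi)$ on input $j$, and never on another input. For $t\in[0,M)$, the channel $B_t$ has outputs in $\{1,2\}$ and changes the input $j$ with probability
\[
e_j(t)=\frac{M_j-t}{|u_{1,j}-u_{2,j}|}.
\]
A pool that contains a channel of gain $M$ has gain $M$. The next theorem covers all other cases.

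\begin{theorem}[$2\times2$ Games]\label{T3}
Let $t_1,\dots,t_K\in[0,M)$, and let
\[
X_j=\prod_{k=1}^K\big(1+\xi_j(t_k)\big),\qquad T=\max_{j\in\{1,2\}}\tau_j(X_j-1).
\]
As $W_1,\dots,W_K$ range over all channels with $g(W_k)=t_k$, the set of values of $g(W_1\otimes\dots\otimes W_K)$ is exactly the interval
\[
\big[\,g(B_{t_1}\otimes\dots\otimes B_{t_K}),\ \min\{M,T\}\,\big].
\]
The upper end is attained by Z-channels that all detect the same action.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{A3}.
\end{IEEEproof}

In particular, for given individual gains, nothing is won by letting some sources watch one action and the rest watch the other, however unequal the gains are.

Gains are said to be \emph{subadditive} if $g(W\otimes W')\leq g(W)+g(W')$ for all $W$ and $W'$.

\begin{corollary}\label{C1}
If gains are subadditive in an $m\times n$ game, then the game has an anchor that is uniform on two actions. For $2\times2$ games, this condition is also sufficient.
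\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{A4}.
\end{IEEEproof}

In the \emph{guessing game}, $u$ is the $n\times n$ identity matrix, and $V(W)$ is the minimax probability of identifying the input of $W$. By Corollary~\ref{C1}, gains are not subadditive if $n\geq3$. Subadditivity is recovered on another scale. Let $d(W)=n-1/V(W)$, which can be read as the number of hiding places that $W$ takes away from the leader.

\begin{theorem}[Guessing Game]\label{T4}
In the guessing game, $d(W_1\otimes\dots\otimes W_K)\leq\sum_kd(W_k)$. For all reals $d_1,\dots,d_K\geq0$ with $\sum_k\lceil d_k\rceil\leq n-1$, equality holds for some channels with $d(W_k)=d_k$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{A5}.
\end{IEEEproof}

\section{Examples}

For $a\geq1$, consider the matrices
\[
u'=\begin{pmatrix}1&-1&-1\\-1&1&1\end{pmatrix},\qquad
u''=\begin{pmatrix}1&-1&1-a\\-1&1&1+a\end{pmatrix},
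\]
both with $v^\star=0$ and $M=1$. Let $W$ report whether $j=2$, and let $W'$ report whether $j=3$. Their pool reveals the action and has gain $1$. The game $u'$ has no anchor, and both channels are worthless in it. In the game $u''$, it holds that $\Pi=\{(\frac12,\frac12,0)\}$ and $\varphi(q)=q_3+|q_1-q_2-aq_3|$. Hence $\varphi(q_S)=|q_1-q_2|\leq a\varphi(q)$, with equality at $q=(a,0,1)$, and so $\kappa=a$. Here $g(W)=1/(1+a)$ and $g(W')=0$. For $a=99$, channels with gains $0.01$ and $0$ have a pool of gain $1$.

For matching pennies, $u=(1,-1;-1,1)$, the upper end in Theorem~\ref{T3} is $\tanh(\sum_k\operatorname{artanh}t_k)$, and $B_t$ is a binary symmetric channel. Three channels of gain $1/2$ can have any pooled gain in $[11/16,\,13/14]$, and no other. If the leader were held to the uniform strategy, gains would be total variation distances, and the upper end would be $1-\prod_k(1-t_k)=7/8$ \cite{CCPT,GI}. The rule for a fixed prior is therefore false at equilibrium.

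For the matrix $(-8,6;2,-2)$ used in \cite{SPJ}, it holds that $p_1=4/9$ and $M=M_1=20/9$. The channel $Z_1(1/10)$ has gain $40/423$, while two copies of it have gain $70/369>80/423$.

Finally, in the guessing game with $n=99$, two channels that each guarantee a success probability of only $1/50$ can jointly guarantee success. By Theorem~\ref{T4}, this is impossible if both probabilities are below $1/50$.

\appendices

\section{Proof of Theorem~\ref{T1}}\label{A1}

\emph{Upper bound.} Let $W$ be worthless, with optimal commitment $P$. Then $\varphi(P\circ W_y)=0$ for all $y$, so each $P\circ W_y$ is a nonnegative multiple of an element of $\Pi$. Also $P\in\Pi$, by Lemma~\ref{L1}(i). If $j\neq j'$ are linked with ratio $\lambda$, then
\[
P_jW(y|j)=\lambda P_{j'}W(y|j')=P_jW(y|j'),\qquad P_j>0.
\]
Thus, $W(\cdot|j)$ is constant on each $C\in\mathcal L$. The same is true of any pool of worthless channels, whose gain is therefore at most $\gamma(C)$.

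\emph{Lower bound.} If $j$ and $j'$ are not linked, some worthless channel satisfies $W(\cdot|j)\neq W(\cdot|j')$. Indeed, if some $P\in\Pi$ vanishes at one of these two actions, the channel that reports whether that action is played has this property, and the commitment $P$ shows that it is worthless. Otherwise, there are $P^0,P^1\in\Pi$ with $P^0_j/P^0_{j'}\neq P^1_j/P^1_{j'}$. For $y\in\{0,1\}$, let $W(y|l)=P^y_l/(P^0_l+P^1_l)$, or $1/2$ if the denominator vanishes. Then $W(\cdot|j)\neq W(\cdot|j')$, and the commitment $P=(P^0+P^1)/2$ gives $P\circ W_y=P^y/2$, so $W$ is worthless.

Choose one such channel for each unlinked pair, and pool $N$ copies of each. By the law of large numbers, the class of the input can be estimated from this pool with an error probability that vanishes for every input as $N\to\infty$. By Lemma~\ref{L1}(ii) and (iii), the lower limit of the gains of these pools is at least $\min_{C\in\mathcal L}\gamma(C)$. This proves \eqref{EqF0}.

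\emph{Anchors.} The support of an anchor lies in a single class $C$, and then $\gamma(C)=0$. Conversely, if $\gamma(C)=0$ for a class $C$, there is a $p\in\Pi\cap\Delta(C)$. As $p$ is not pure, $|C|\geq2$. Hence every $P\in\Pi$ is positive on $C$ and proportional to $p$ there, and $p$ is an anchor.

If there is no anchor, then $F(0)>0$. Take worthless channels $W_1,\dots,W_K$ whose pool has positive gain, with $K$ minimal. Then $W_1\otimes\dots\otimes W_{K-1}$ and $W_K$ are the two required channels.

\section{Proof of Theorem~\ref{T2}}\label{A2}

All constants, including those in $O(\cdot)$, depend only on $u$.

\subsection{Error bounds}

Hoffman's bound \cite{Hof} states that, for every real matrix $A$, there is a constant $H_0>0$ such that every vector $q$ is within distance $H_0\max\{0,\max_i(Aq)_i\}$ of the cone $\{z:Az\leq0\}$. Apply it to the polyhedral cone $\{z\geq0:\varphi(z)\leq0\}=\R_+\Pi$. For each $q\in\R^n_+$, it gives a $z\in\R_+\Pi$ with
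\begin{equation}\label{EqHof}
\|q-z\|\leq H_0\varphi(q).
\end{equation}
Since $p$ is an anchor, $z_S=\lambda p$ for some $\lambda\geq0$. Hence $\varphi(z_S)=0$ and $\varphi(q_S)\leq LH_0\varphi(q)$. The linear programs defining $\rho$ are thus bounded, the maximum in \eqref{EqKappa} is attained, and
\begin{equation}\label{EqRho}
\varphi(q_S)\leq\rho\,\varphi(q)\quad\text{for all }q\in\R^n_+.
\end{equation}
Taking for $q$ a pure strategy in $S$ gives $\rho\geq1$. As $\Pi$ is compact, $0<\mu\leq1$. Thus $1\leq\kappa<\infty$.

Now let $q=P\in\Delta$ in \eqref{EqHof}, and let $H=2H_0/\min_{j\in S}p_j$. Since $z(S)\geq\mu\|z\|\geq\mu(1-H_0\varphi(P))$, it follows that
\begin{equation}\label{EqMass}
P(S)\geq\mu-H\varphi(P).
\end{equation}
If $P\in\Delta(S)$, or if $\Pi=\{p\}$, then $\|P-\lambda p\|\leq H_0\varphi(P)$. This gives $|1-\lambda|\leq H_0\varphi(P)$ and $\|P-p\|\leq2H_0\varphi(P)$. In either of these cases,
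\begin{equation}\label{EqSharp}
\max_{j\in S}|P_j/p_j-1|\leq H\varphi(P).
\end{equation}

\subsection{Pooling when the leader is confined to $S$}

For $f\in\R^S$, let $\E f=\sum_{j\in S}p_jf_j$ and $\psi(f)=\varphi(p\circ f)$, where $p\circ f$ is extended by zero outside $S$. Products in $\R^S$ are entrywise. Let $\mathcal D=\{f\geq0:\E f=1\}$. By \eqref{EqSharp}, $\|f-1\|_\infty\leq H\psi(f)$ for $f\in\mathcal D$.

\begin{lemma}\label{L2}
There is a constant $c_0>0$ such that $\psi(fh)\leq\psi(f)+\psi(h)+c_0\psi(f)\psi(h)$ for all $f,h\in\mathcal D$.
\end{lemma}
\begin{IEEEproof}
Write $\psi=\max_i\ell_i$, with $\ell_i(f)=\sum_{j\in S}(u_{i,j}-v^\star)p_jf_j$. Then $|\ell_i(f)|\leq L\,\E|f|$ and $-L\leq\ell_i(1)\leq0$. Let $\delta$ be the smallest positive number among the $-\ell_i(1)$, or $\delta=L$ if there is none. Let $c_0=2L^2H^2/\delta\geq LH^2$. By symmetry, assume $\psi(h)\leq\psi(f)$.

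If $\ell_i(1)=0$, then
\[
\ell_i(fh)=\ell_i(f)+\ell_i(h)+\ell_i\big((f-1)(h-1)\big)\leq\psi(f)+\psi(h)+LH^2\psi(f)\psi(h).
\]
If $\ell_i(1)<0$, then
\[
\ell_i(fh)=\ell_i(f)+\ell_i\big(f(h-1)\big)\leq\ell_i(f)+LH\psi(h),\qquad \ell_i(f)\leq-\delta+LH\psi(f).
\]
When $2LH\psi(f)\leq\delta$, these give $\ell_i(fh)\leq0$. Otherwise $LH\leq c_0\psi(f)$, and the first inequality gives $\ell_i(fh)\leq\psi(f)+c_0\psi(f)\psi(h)$.
\end{IEEEproof}

\begin{lemma}\label{L3}
With $c_1=c_0+LH^2$, all channels $W$ and $W'$ satisfy
\[
1+c_1g_S(W\otimes W')\leq\big(1+c_1g_S(W)\big)\big(1+c_1g_S(W')\big).
\]
\end{lemma}
\begin{IEEEproof}
Let $a=g_S(W)$ and $a'=g_S(W')$ be attained at $p\circ r$ and $p\circ r'$, with $r,r'\in\mathcal D$. On $S$, write $rW_y=w_yf_y$ and $r'W'_{y'}=w'_{y'}h_{y'}$, where $f_y,h_{y'}\in\mathcal D$ and $w,w'$ are probability vectors. Then $a=\sum_yw_y\psi(f_y)$ and $a'=\sum_{y'}w'_{y'}\psi(h_{y'})$. The commitment proportional to $p\circ(rr')$ and Lemma~\ref{L2} give
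\[
\E[rr']\,g_S(W\otimes W')\leq\sum_{y,y'}w_yw'_{y'}\psi(f_yh_{y'})\leq a+a'+c_0aa',
\]
which also holds trivially if $\E[rr']=0$. By Lemma~\ref{L1}(i), $\psi(r)\leq a$ and $\psi(r')\leq a'$. Hence
\[
\E[rr']=1+\E[(r-1)(r'-1)]\geq1-H^2aa'.
\]
Since $0\leq g_S\leq L$, it follows that $g_S(W\otimes W')\leq a+a'+c_1aa'$, which is the claim.
\end{IEEEproof}

\subsection{Proof of (a)}

Since gains lie in $[0,M]$ and $c$ may be enlarged, the estimates on pooled gains in (a), (b) and (c) need only be proved for $s$ below a positive constant. Assume $s<\mu/(2H)$.

Let $g(W)\leq s$, with optimal commitment $P$. Then $\varphi(P)\leq s$, so $P(S)\geq\mu-Hs$ by \eqref{EqMass}. The commitment $P_S/P(S)$ and \eqref{EqRho} give
\begin{equation}\label{EqRestrict}
g_S(W)\leq\frac{1}{P(S)}\sum_y\varphi\big((P\circ W_y)_S\big)\leq\frac{\rho\,g(W)}{\mu-Hs}.
\end{equation}
If $\sum_kg(W_k)\leq s$, then $g\leq g_S$, Lemma~\ref{L3} and \eqref{EqRestrict} yield
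\[
1+c_1g(W_1\otimes\dots\otimes W_K)\leq\prod_k\big(1+c_1g_S(W_k)\big)\leq\exp\Big(\frac{c_1\rho s}{\mu-Hs}\Big).
\]
The right-hand side is $1+c_1\kappa s+O(s^2)$, whatever the value of $K$.

\subsection{Proof of (b) and (c)}

Let $q$ attain $\rho$ and let $\bar P\in\Pi$ attain $\mu$ in \eqref{EqKappa}, so that $\bar P_S=\mu p$. For $t\geq0$, define a channel $U^t$ with outputs in $\{0,1\}$ by
\[
U^t(1|j)=\frac{tq_j}{\bar P_j+tq_j}\ \text{ if }\bar P_j>0,\qquad U^t(1|j)=1\ \text{ if }\bar P_j=0.
\]
Then $(\bar P+tq)\circ U^t_1=tq$ and $(\bar P+tq)\circ U^t_0=\bar P$. The commitment proportional to $\bar P+tq$ thus gives $g(U^t)\leq t\varphi(q)/(1+t\|q\|)\leq t$. Moreover,
\begin{equation}\label{EqAlarm}
U^t(1|j)=\frac{tq_j}{\mu p_j}\big(1+O(t)\big)\quad\text{for }j\in S.
\end{equation}

For (b), let $I_S$ report whether $j\in S$. Every element of $\Pi$ gives positive probability to $S$, so $\gamma([n]\setminus S)>0$. By Lemma~\ref{L1}, $I_S$ is worthless, and
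\begin{equation}\label{EqInd}
g(W\otimes I_S)=g_S(W)\quad\text{whenever }g_S(W)\leq\gamma([n]\setminus S).
\end{equation}
By \eqref{EqRestrict}, $g_S(U^s)=O(s)$. Let $P\in\Delta(S)$ attain $g_S(U^s)$. Then $\varphi(P)=O(s)$, and $P_j=p_j(1+O(s))$ on $S$ by \eqref{EqSharp}. For small $s$, \eqref{EqAlarm} and \eqref{EqInd} give
\[
g(U^s\otimes I_S)=g_S(U^s)\geq\varphi(P\circ U^s_1)=\frac{s}{\mu}\varphi(q_S)+O(s^2)=\kappa s+O(s^2).
\]

For (c), note that $\mu=1$ and $\bar P=p$. Let $W=U^{t_1}\otimes\dots\otimes U^{t_K}$, with optimal commitment $P$. By (a), $\varphi(P)\leq g(W)=O(s)$, so \eqref{EqSharp} gives $P_j=p_j(1+O(s))$ on $S$. Let $y^k$ be the output in which only the $k$th channel shows $1$. An input outside $S$ makes all $K\geq2$ channels show $1$, so it never produces $y^k$. For $j\in S$, \eqref{EqAlarm} gives $W(y^k|j)=(t_kq_j/p_j)(1+O(s))$. Therefore
\[
g(W)\geq\sum_k\varphi(P\circ W_{y^k})=\sum_kt_k\big(\rho+O(s)\big)=\kappa s+O(s^2).
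\]

\section{Proof of Theorem~\ref{T3}}\label{A3}

\subsection{Reduction to erasure channels}

Both rows yield $v^\star$ against $p$. Hence, for $f\in\R^2$,
\begin{equation}\label{EqPhi2}
\varphi(p\circ f)=\max\{p_1M_1(f_1-f_2),\,p_2M_2(f_2-f_1)\}=\sum_jp_jM_j\big(f_j-\min\{f_1,f_2\}\big).
\end{equation}
For $x\in[1,\infty)^2$, let $E(x)$ be the channel that erases the input $j$ with probability $1/x_j$ and reveals it otherwise. The channels $E(x)\otimes E(x')$ and $E(x\circ x')$ are degraded from each other. The commitment proportional to $p\circ x$ gives
\[
g(E(x))\leq h(x):=\frac{\sum_jp_jM_j(x_j-1)}{\sum_jp_jx_j}.
\]
For $0<t<M$, rearranging shows that
\begin{equation}\label{EqLevel}
h(x)\leq t\iff\frac{x_1-1}{\xi_1(t)}+\frac{x_2-1}{\xi_2(t)}\leq1,
\end{equation}
and that equality on one side is equivalent to equality on the other.

The channel $Z_j(\xi)$ is $E(x)$ with $x_j=1+\xi$ and the other coordinate equal to $1$. Its objective is piecewise linear in the commitment, with a single kink at the commitment proportional to $p\circ x$, and with values $M_1$ and $M_2$ at the endpoints. Hence
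\begin{equation}\label{EqZ}
g(Z_j(\xi))=\min\{M,\tau_j(\xi)\}.
\end{equation}

\begin{lemma}\label{L4}
If $g(W)<M$, then $W$ is degraded from some $E(x)$ with $h(x)=g(W)$.
\end{lemma}
\begin{IEEEproof}
Let $p\circ r$ be an optimal commitment, $b_y=\min_jr_jW(y|j)$, and $b=\sum_yb_y$. By \eqref{EqPhi2}, $g(W)=\sum_jp_jM_j(r_j-b)$. If $b=0$, this is at least $M$. Hence $b>0$, and $x=r/b$ has entries at least $1$. Since $\sum_jp_jx_j=1/b$, it holds that $h(x)=g(W)$. Moreover, $W(y|j)\geq(b_y/b)/x_j$. Thus $W(\cdot|j)$ is a mixture of the distribution $(b_y/b)_y$, with weight $1/x_j$, and of a distribution that depends on $j$. It can therefore be simulated from the output of $E(x)$.
\end{IEEEproof}

\subsection{The upper end}

By Lemma~\ref{L4}, each $W_k$ is degraded from some $E(x^k)$ with $h(x^k)=t_k$. The pooled gain is thus at most $h(x^1\circ\dots\circ x^K)$. By \eqref{EqLevel}, $x^k$ lies on the segment with endpoints $(1+\xi_1(t_k),1)$ and $(1,1+\xi_2(t_k))$. This remains true if $t_k=0$, since then $x^k=(1,1)$.

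The upper bound is immediate if $T\geq M$ or if all the $t_k$ vanish. Otherwise, $0<T<M$ and $\xi_j(T)\geq X_j-1>0$ for both $j$. By \eqref{EqLevel}, it is enough to prove that
\begin{equation}\label{EqKey}
\frac{\prod_kx^k_1-1}{X_1-1}+\frac{\prod_kx^k_2-1}{X_2-1}\leq1.
\end{equation}
The left-hand side is affine in each $x^k$, so each $x^k$ may be assumed to be an endpoint of its segment. Let $\mathcal A$ and $\mathcal B$ partition $[K]$ according to whether it is the first or the second endpoint. Let
\[
\alpha_j=\prod_{k\in\mathcal A}(1+\xi_j(t_k)),\qquad\beta_j=\prod_{k\in\mathcal B}(1+\xi_j(t_k)).
\]
Then \eqref{EqKey} reads
\[
\frac{\alpha_1-1}{(\alpha_1-1)+\alpha_1(\beta_1-1)}+\frac{\beta_2-1}{(\beta_2-1)+\beta_2(\alpha_2-1)}\leq1,
\]
which, after clearing denominators, is equivalent to
\begin{equation}\label{EqCross}
(1-1/\alpha_1)(1-1/\beta_2)\leq(\beta_1-1)(\alpha_2-1).
\end{equation}
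By \eqref{EqTau},
\[
1-\frac1{1+\xi_j(t)}=\frac{t}{p_jM_j+(1-p_j)t}\leq\frac{t}{p_jM_j}\leq\xi_j(t).
\]
The inequalities $1-\prod_k(1-z_k)\leq\sum_kz_k$ for $z_k\in[0,1]$, and $\sum_kz_k\leq\prod_k(1+z_k)-1$ for $z_k\geq0$, then give
\[
1-\frac1{\alpha_j}\leq\frac{\sum_{k\in\mathcal A}t_k}{p_jM_j}\leq\alpha_j-1,\qquad
1-\frac1{\beta_j}\leq\frac{\sum_{k\in\mathcal B}t_k}{p_jM_j}\leq\beta_j-1.
\]
Hence the number $(\sum_{\mathcal A}t_k)(\sum_{\mathcal B}t_k)/(p_1M_1p_2M_2)$ is at least the left-hand side of \eqref{EqCross} and at most its right-hand side. This proves the upper bound.

Let $j$ attain the maximum defining $T$. By \eqref{EqZ}, the channels $Z_j(\xi_j(t_k))$ have gains $t_k$. Their pool is equivalent to $Z_j(X_j-1)$, whose gain is $\min\{M,T\}$.

\subsection{The lower end and the intermediate values}

Let $D=p_1M_1+p_2M_2$. As both rows yield $v^\star$ against $p$, it holds that $|u_{1,j}-u_{2,j}|=D/p_j$. Thus $e_1(t)+e_2(t)=1-t/D\leq1$.

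Let $g(W)=t<M$. By the minimax theorem, the follower has a randomized response to the output of $W$ that yields at least $v^\star+t$ against each column. Equivalently, its probability $e'_j$ of playing the wrong row against column $j$ is at most $e_j(t)$. The pairs of error probabilities achievable from $W$ form a convex set that contains $e'$, $(1,0)$ and $(0,1)$. The triangle with these vertices contains $(e_1(t),e_2(t))$. Hence $B_t$ is degraded from every channel of gain $t$, and the lower bound follows from Lemma~\ref{L1}(ii).

In particular, $B_t$ is degraded from $Z_j(\xi_j(t))$, so $g(B_t)\leq t$. Playing the row shown by $B_t$ yields $v^\star+t$ against both columns, so $g(B_t)=t$. The lower end is therefore attained.

Finally, with $j$ attaining $T$, let $W_k^\theta$ use $Z_j(\xi_j(t_k))$ with probability $\theta$, use $B_{t_k}$ otherwise, and report which was used. This channel lies between the two in the degradation order, so its gain is $t_k$. The gain of $W_1^\theta\otimes\dots\otimes W_K^\theta$ is continuous in $\theta\in[0,1]$, and so it takes every value in the interval.

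\section{Proof of Corollary~\ref{C1}}\label{A4}

Without an anchor, subadditivity fails by Theorem~\ref{T1}. Suppose that the anchor $p$ is not uniform on two actions. Since $|S|\geq2$, some $j\in S$ satisfies $p_j<1/2$. Define $Z_j(\xi)$ and $\tau_j$ as in the $2\times2$ case. Parametrizing commitments by the posterior $q$ in the absence of an alarm gives
\[
g_S(Z_j(\xi))=\min_{q\in\Delta(S)}\frac{\xi q_jM_j+\varphi(q)}{1+\xi q_j}.
\]
The map $q_j\mapsto\xi q_jM_j/(1+\xi q_j)$ is $\xi M_j$-Lipschitz, and $|q_j-p_j|\leq H\varphi(q)$ by \eqref{EqSharp}. The objective is thus at least $\tau_j(\xi)+\varphi(q)\big((1+\xi)^{-1}-\xi M_jH\big)$, and it equals $\tau_j(\xi)$ at $q=p$. For small $\xi$, \eqref{EqInd} then shows that $W=Z_j(\xi)\otimes I_S$ has gain $\tau_j(\xi)$. The pool $W\otimes W$ is equivalent to $Z_j(2\xi+\xi^2)\otimes I_S$. Hence
\[
g(W\otimes W)-2g(W)=\tau_j(2\xi+\xi^2)-2\tau_j(\xi)=p_jM_j(1-2p_j)\xi^2+O(\xi^3),
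\]
which is positive for small $\xi>0$.

Conversely, in a $2\times2$ game with $p=(\frac12,\frac12)$, it holds that $1+\xi_j(t)=(M_j+t)/(M_j-t)$. Thus, in Theorem~\ref{T3},
\[
T=\max_jM_j\tanh\Big(\sum_k\operatorname{artanh}\frac{t_k}{M_j}\Big)\leq\sum_kt_k,
\]
because $\tanh$ is subadditive on $[0,\infty)$. If some gain equals $M$, subadditivity is trivial.

\section{Proof of Theorem~\ref{T4}}\label{A5}

By induction, it is enough to prove the inequality for two channels. Let $P$ be optimal for $W$, and let $r=P/V(W)$. Then $\sum_y\max_jr_jW(y|j)=1$, which implies $r_j\leq1$ for all $j$. Also $\sum_jr_j=n-d(W)$. Define $r'$ from $W'$ in the same way. Since
\[
\sum_{y,y'}\max_jr_jr'_jW(y|j)W'(y'|j)\leq1,
\]
it holds that $V(W\otimes W')\sum_jr_jr'_j\leq1$. Therefore
\[
\frac1{V(W\otimes W')}\geq\sum_jr_jr'_j\geq\sum_j(r_j+r'_j-1)=n-d(W)-d(W').
\]

For the equality, let $r\in[0,1]^n$ with $r_n=1$, and let $N=\sum_jr_j$. On input $j$, let the channel $R^r$ output a set $A$ that contains $j$ and contains each $l\neq j$ independently with probability $r_l$. It is claimed that $V(R^r)=1/N$. This is a form of the fair contention resolution of Feige and Vondr\'ak \cite{FV}, and a direct proof follows.

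Let $Q$ be the law of a set that contains each $l\in[n]$ independently with probability $r_l$. Then $r_jR^r(A|j)=Q(A)$ for $j\in A$, so the commitment $r/N$ yields the payoff $1/N$. Conversely, let $J$ be the support of $r$. An input outside $J$ is always identified, so a commitment $P$ yields the payoff
\[
1-P(J)+\sum_AQ(A)\max_{j\in A}\frac{P_j}{r_j}.
\]
For every $C\subseteq J$, it holds that $Q(A\cap C\neq\emptyset)\geq r(C)/N$. This is clear if $n\in C$. Otherwise, $1-\prod_{j\in C}(1-r_j)\geq r(C)/(1+r(C))\geq r(C)/N$. Integrating this bound over the level sets $C=\{j\in J:P_j/r_j>\theta\}$, for $\theta>0$, shows that the sum above is at least $P(J)/N$. Since $N\geq1$, the payoff is at least $1/N$, and the claim follows. Thus $d(R^r)=\sum_j(1-r_j)$.

If $\sum_k\lceil d_k\rceil\leq n-1$, there are vectors $r^k\in[0,1]^n$ with $\sum_j(1-r^k_j)=d_k$ such that the sets $\{j:r^k_j<1\}$ are disjoint subsets of $[n-1]$. Intersecting the outputs of the channels $R^{r^k}$ produces the channel $R^{r^1\circ\dots\circ r^K}$, for which $d=\sum_kd_k$. By Lemma~\ref{L1}(ii), their pool attains equality.

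\end{document}
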